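# Pooling Turns Depth into an Information Bottleneck: A Variational Principle for Random Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a normalized random perceptron, depth maximizes entropy by making all inputs equally dissimilar, whatever their labels. We show that pooling changes what depth optimizes. Suppose that each stage of a random convolutional network expands small squared distances by a factor $\chi$ and then averages $p$ sites. For $1<\chi<p$ and stationary mixing images of low contrast, we prove that images with the same law converge to one point, while distinct laws converge to the vertices of a regular simplex. The untrained network therefore attains the global minimum of the information bottleneck objective for classifying these laws, and maximizes entropy across them. Both thresholds are sharp. The contrast condition can be dropped for suitably shifted activations or large pooling windows. For $1<\chi<p/2$, the limiting geometry persists at finite width up to depths exponential in the width.

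## 1 Introduction

Joudaki, Daneshmand, and Bach [7] proposed that depth solves a variational problem. Under a contraction assumption, they argued that normalized random perceptrons maximize the entropy of their representations. They related this to the information bottleneck [13], which asks for a representation $T$ minimizing

$$I(\text{input};T)-\gamma\, I(T;\text{label}).$$

They dropped the second term, since a random network has seen no labels. They also left open which variational principle holds in the presence of convolution and pooling. We show that the two matters are linked: with pooling, depth can optimize both terms.

The existing theory does not suggest this. Wide random networks have an ordered phase, where all inputs merge, and a chaotic phase, where distinct inputs become equidistant [12]. For centered activations and layer normalization, the chaotic limit is the state of maximum entropy [8]. Convolution alone gives the same two phases [16]. Chaotic networks act as hash functions at large depth, and a final pooling layer only delays this [17]. In neither phase does the limiting Gram matrix reflect the classes.

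Pooling at every stage opens a third phase. Let $Z_L(X)$ be the unit vector that represents an image $X$ after $L$ stages.

**Theorem 1 (Informal).** *Consider an infinitely wide convolutional network with Gaussian weights, overlapping filters, layer normalization, and a non-linear Lipschitz activation. Suppose that each stage has expansion factor $\chi$ and ends by averaging $p$ sites, where $1<\chi<p$. For stationary mixing images of low contrast without repeated pixel values, almost surely*

$$\lim_{L\to\infty}\langle Z_L(X),Z_L(X')\rangle=\begin{cases}1&\text{if $X$ and $X'$ have the same law,}\\ c_*&\text{otherwise.}\end{cases}$$

*Here $c_*<1$ depends only on the activation, and $c_*=0$ if the activation is centered. The conclusion fails for $\chi\le1$ and for $\chi>p$.*

The network forgets the sample and retains its law. The laws need not be Gaussian or differ in their means, and they may agree on all patches up to any given size. Low contrast can be arranged by scaling the input, with a factor that depends on the mixing rate but not on the depth or on how close the laws are. For centered ReLU and $2\times2$ pooling, the new phase consists of the networks with one, two, or three convolutions per stage. For ReLU minus a sufficiently small positive constant, no contrast condition is needed.

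The limit in Theorem 1 is the geometry of neural collapse, which was observed at the end of training [11] and has been derived from label-dependent feature learning [1]. Here it arises without training. The closest precedent is the scattering transform [3], which represents stationary textures by averaging designed, non-expansive features. Our layers are random and expansive, and the expansion is what separates arbitrarily close laws. Random filters are known empirically to model textures well [15], and their effect on angles in one layer is studied in [10]. To our knowledge, the phase $1<\chi<p$ has not been identified before.

The proof must overcome two obstacles. First, a worst-case bound allows fluctuations to grow by $\chi$ per stage, and a large image contains rare regions where linearization fails. Second, the difference between two laws can be far smaller than the non-linear errors that might cancel it. We treat both with one moment estimate, which shows that pooling erases rare regions faster than it gathers them.

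We use layer normalization as in [8], rather than the batch normalization of [7].

## 2 Representations of textures

### 2.1 Notations

We write $|v|$ for the Hilbert norm, $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$, and $[s]=\{0,\dots,s-1\}$. Distances on $\mathbb Z^D$ are measured in the maximum norm. The set $\mathbb S_+$ consists of the unit vectors with non-negative coordinates, in the Euclidean or $\ell^2$ space at hand.

Normalization is $N(v)=v/|v|$, and $N(0)$ is a fixed unit vector. For every unit vector $e$,

$$|N(v)-e|\le2|v-e|.\tag{1}$$

The activation $F$ is Lipschitz and not affine. We scale it so that $\mathbb EF(g)^2=1$ for a standard Gaussian $g$. For standard Gaussians with correlation $\rho$, the Hermite expansion gives [5]

$$\kappa(\rho):=\mathbb EF(g)F(g')=\sum_{j\ge0}a_j\rho^j,\qquad a_j\ge0,\qquad \chi_F:=\kappa'(1)=\mathbb EF'(g)^2 .$$

Since $F$ is not a polynomial, infinitely many $a_j$ are positive. Thus $\kappa$ is increasing and strictly convex on $[0,1]$. Let $c_*$ be its smallest fixed point there. If $\chi_F\le1$, then $c_*=1$. If $\chi_F>1$, then $c_*<1$, $\kappa'(c_*)<1$, and the iterates of $\kappa$ converge to $c_*$ uniformly on compact subsets of $[0,1)$.

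### 2.2 Hidden representations form a chain of random fields

Fix integers $D,k,m\ge1$ and $s\ge2$. A *field* assigns a unit vector $z(x)$ to every $x\in\mathbb Z^D$. An *image* is a field with values in $\mathbb S_+\subset\mathbb R^{d_{\rm in}}$. The network uses three operations:

$$z(x)\leftarrow k^{-D/2}\big(z(x+t)\big)_{t\in[k]^D},\tag{patch}$$

$$z(x)\leftarrow\psi_W(z(x)):=N\big(F(Wz(x))\big),\tag{activation}$$

$$z(x)\leftarrow N\Big(\sum_{u\in[s]^D}z(sx+u)\Big).\tag{pooling}$$

The matrix $W$ has $d$ rows and i.i.d. standard Gaussian entries. It is shared across sites and independent across layers. A *stage* consists of $m$ rounds of patch and activation, followed by one pooling. Set

$$p=s^D,\qquad\chi=\chi_F^m,\qquad r=m(k-1).$$

Let $z_\ell$ be the field after $\ell$ stages, and put $Z_\ell=z_\ell(0)$. This vector depends on a cube of at most $(r+1)^Dp^\ell$ pixels, so the depth is logarithmic in the image size.

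The *infinitely wide network* replaces $\psi_W$ by the standard feature map [2, 5]

$$\psi(z)=\bigoplus_{j\ge0}\sqrt{a_j}\,z^{\otimes j},\qquad\langle\psi(z),\psi(z')\rangle=\kappa(\langle z,z'\rangle).$$

All its features lie in $\mathbb S_+$, so pooled sums have norm at least $\sqrt p$. At each fixed depth, the law of large numbers shows that the inner products at width $d$ converge in probability to those of this network. We work at infinite width except in Theorem 6 and its proof.

### 2.3 Textures

**Definition 1 (Texture).** A texture is the law of a stationary random image $X$ such that, for finite sets $A,B$ at distance at least $t$,

$$d_{tv}\big(\mathrm{Law}(X_A,X_B),\ \mathrm{Law}(X_A)\otimes\mathrm{Law}(X_B)\big)\le|A||B|\,\beta(t),$$

where the *mixing rate* $\beta$ decays faster than every power of $t$. Its *contrast* is the diameter of the support of $X(0)$. It is *tie-free* if distinct sites almost surely carry distinct values.

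Every stationary finitely dependent image defines a texture. An image with values in $[0,1]^3$ can be encoded as $N(1,\varepsilon X(x))$. This loses no information and gives contrast $O(\varepsilon)$. Independent continuous pixel noise removes ties.

**Definition 2 (Collapse and equivalence).** The mean, center, and spread of a texture are

$$\mu_\ell=\mathbb EZ_\ell,\qquad e_\ell=N(\mu_\ell),\qquad\sigma_{\ell,q}=\|Z_\ell-e_\ell\|_q .$$

The texture *collapses* if $\sigma_{\ell,2}\to0$. Two textures are *equivalent* if they give $Z_\ell$ the same law for every $\ell\ge0$.

Note that $\sigma_{\ell,2}^2=2(1-|\mu_\ell|)$. By (1), $\sigma_{\ell,q}\le3\|Z_\ell-e\|_q$ for every unit vector $e$.

## 3 Variational formulation

### 3.1 Compression with depth

We first show that depth removes the variability within a texture. The proofs are in Section 6.

**Theorem 2 (Compression).** *Let $\chi<p$. Every collapsing texture satisfies $\sigma_{L,2}^2\le(\chi/p+o(1))^L$. Collapse holds in each of the following cases.*

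**(a) Low contrast.** *For every mixing rate there is $\varepsilon>0$ such that all textures with that rate and contrast at most $\varepsilon$ collapse.*

**(b) Shifted activations.** *For every architecture and activation $F_0$, there is a non-empty open interval of shifts $b$ such that $F\propto F_0+b$ has $1<\chi<p$ and every texture collapses. For ReLU, the interval can be taken to be $(-b_0,0)$ with $b_0>0$.*

**(c) Large windows.** *Every texture collapses if $p\,(a_0+a_1)^m>3(4r+3)^D\chi$.*

### 3.2 Separation with depth

Compression does not merge different textures.

**Theorem 3 (Separation).** *Let $\chi>1$. The centers of two inequivalent collapsing textures satisfy $\langle e_L,e_L'\rangle\to c_*$. If $k\ge2$, two tie-free textures are equivalent only when they are equal.*

### 3.3 Depth solves the information bottleneck

Let $Y$ be uniform on $\{1,\dots,K\}$, with $K\ge2$, and draw $X$ from a texture $P_Y$. As in [6], we add noise to the representation so that mutual information reflects its geometry. Let $T_L$ consist of $L$ Gaussian readouts of $Z_L(X)$, each with independent standard Gaussian noise added. A readout is a centered Gaussian process with covariance $\langle z,z'\rangle$, and the readouts are independent. All mutual informations are conditional on the readout weights.

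**Theorem 4 (Restated Theorem 1).** *Let $1<\chi<p$. Let $P_1,\dots,P_K$ be pairwise inequivalent textures that collapse, for instance by one of the cases of Theorem 2.*

**(i) Geometry.** *If $X\sim P_i$ and $X'\sim P_j$, then $\langle Z_L(X),Z_L(X')\rangle$ converges almost surely to $1$ for $i=j$, and to $c_*$ for $i\ne j$.*

**(ii) Maximum entropy across classes.** *Draw one image from each class, with Gram matrix $G_L$, and put $\Pi=I_K-\frac1K1_{K\times K}$. Given these images, a readout centered across the batch has law $\mathcal N(0,\Pi G_L\Pi)$. Rescale it to total variance $K-1$. Its differential entropy per dimension on the range of $\Pi$ converges almost surely to the maximum possible value, $\frac12(1+\ln2\pi)$.*

**(iii) Information bottleneck.** *For every $\gamma\ge1$,*

$$I(X;T_L)-\gamma I(T_L;Y)\longrightarrow(1-\gamma)\ln K .$$

*No encoder of $X$ achieves a smaller value.*

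In particular, nearest-neighbor classification from one labeled image per class has vanishing error. Entropy is still maximized, as in [7], but across laws rather than across samples.

## 4 Both thresholds are sharp

**Theorem 5.** *If $\chi\le1$, then $\langle Z_L(X),Z_L(X')\rangle\to1$ uniformly over all images.*

*If $\chi>p$, take any two distinct pixel laws $\nu_0,\nu_1$. Let $P_t$ be the texture with i.i.d. pixels of law $(1-t)\nu_0+t\nu_1$. Then the set of $t\in(0,1)$ for which $P_t$ collapses is meagre.*

Thus, above the upper threshold, collapse fails at every contrast and for every filter size. The reason is statistical. Collapse would let the network stretch the curve $t\mapsto e_L(t)$ at rate $\chi^{L/2}$, while the Fisher information of the pixels permits only $p^{L/2}$.

For centered ReLU, $\chi_F=\pi/(\pi-1)$. This is also the large-batch rate of gradient growth under batch normalization [18]. Since $\chi_F^3<4<\chi_F^4$, pooling over $2\times2$ windows supports exactly the values $m=1,2,3$.

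## 5 Finite width suffices

Chaotic layers amplify finite-width errors exponentially, so a direct comparison with infinite width calls for a width exponential in $L$. The next theorem needs only a width logarithmic in $L$. Centers and spreads are now computed over the image with the weights held fixed.

**Theorem 6.** *Let $1<\chi<p/2$, and suppose that $\mathbb E|F(g)|^{-a}<\infty$ for some $a>0$. Let $P_1,\dots,P_K$ be as in Theorem 4. For every $\eta>0$ there are $L_0,d_0,c>0$ and $\vartheta<1$ such that, for $d\ge d_0$, the following hold with probability at least $1-\eta$ over the weights:*

- *Each texture has $\sigma_{L,2}\le\eta\,\vartheta^{L-L_0}$ for all $L\ge L_0$.*
- *Each pair of distinct textures has $|\langle e_L,e'_L\rangle-c_*|\le\eta$ for all $L_0\le L\le\exp(cd)$.*

The moment condition holds for $\tanh$ and for ReLU minus any positive constant.

## 6 Proofs

### 6.1 Estimates for a block of stages

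Fix $J\ge1$. Constants $C$ depend on the architecture and on a moment order $q\ge2$. Constants $C_J$ may also depend on $J$. Neither depends on the level $\ell$ or on the texture.

Let $\Psi(z)$ be the value at the origin after applying $J$ stages to a field $z$. We write $\Psi(e)$ when the field is constant. Then

$$\langle\Psi(e),\Psi(e')\rangle=\kappa^{\circ mJ}(\langle e,e'\rangle).$$

The vector $\Psi(z)$ depends on a cube $\Lambda$ of at most $Cp^J$ sites.

Define a random shift $\tau=\sum_{j<J}s^j\tau_j$, where the $\tau_j$ are independent, and each is a sum of $m$ independent uniform points of $[k]^D$. Put

$$Q_\tau=\tau+[s^J]^D\subset\Lambda,\qquad\omega_y=p^{-J}\,\mathbb P(y\in Q_\tau).$$

These weights satisfy $\sum_y\omega_y=1$ and $\omega_y\le p^{-J}$.

**Lemma 7 (Propagation).** *Let $e$ and the values of $z$ lie in $\mathbb S_+$. Put $\delta(y)=z(y)-e$ and $M=\max_\Lambda|\delta|$.*

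*(a) $|\Psi(z)-\Psi(e)|^2\le\chi^J\sum_y\omega_y|\delta(y)|^2$.*

*(b) $|\Psi(z)-\Psi(e)|^2=\chi^J\,\mathbb E_\tau\big|p^{-J}\sum_{y\in Q_\tau}\delta(y)\big|^2+o(M^2)$ as $M\to0$.*

*(c) For every $v\perp e$ there is $\hat v$, independent of $z$, with $|\hat v|=\chi^{-J/2}|v|$ and*

$$\langle\hat v,\Psi(z)\rangle=\sum_y\omega_y\lambda_y\langle v,z(y)\rangle .$$

*The factors $\lambda_y=\lambda_y(z,e)$ lie in $[0,p^{J/2}]$ and tend to $1$ as $M\to0$.*

*The limits are uniform in $z$ and $e$. They depend on $F$ only through a bound on $\chi$ and the modulus of continuity of $\kappa'$ at $1$.*

Part (a), Minkowski's inequality, and (1) give

$$\sigma_{\ell+J,q}\le3\chi^{J/2}\sigma_{\ell,q},\qquad|e_{\ell+J}-\Psi(e_\ell)|\le2\chi^{J/2}\sigma_{\ell,2}.\tag{2}$$

Under a texture, the field $z_\ell$ is stationary. Its value at $x$ depends only on the pixels in $s^\ell x+[0,(2r+1)s^\ell]^D$. The same holds for the features at $x$ in the next stage before pooling.

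Call two sites *far* if their distance is at least $R=2r+2$. Their pixel boxes are then at distance at least $s^\ell$. By induction on $n$, the features at $n$ pairwise far sites are within total variation $Cn^2\beta_\ell$ of independent copies, where

$$\beta_\ell:=p^{2\ell}\beta(s^\ell)\quad\text{decays faster than every exponential in }\ell .$$

**Lemma 8 (Averaging with rare exceptions).** *Let $\xi(y)=f(z_\ell(y))$, where $f$ is bounded, measurable, and Hilbert-valued. For a measurable set $U$, put $\pi=\mathbb P(Z_\ell\in U)$. Let $B$ be the event that $z_\ell(y)\in U$ for some $y\in\Lambda$. For every value of $\tau$,*

$$\Big\|p^{-J}\sum_{y\in Q_\tau}\big(\xi(y)-\mathbb E\xi(y)\big)\Big\|_q\le Cp^{-J/2}\|\xi(0)\|_q+C_J\|f\|_\infty\beta_\ell^{1/q},\tag{3}$$

$$\Big\|1_B\sum_{y\in\Lambda}|\xi(y)|\Big\|_q\le\big(Cp^{J/q}+C_J\pi^{1/q}\big)\|\xi(0)\|_q+C_J\|f\|_\infty\beta_\ell^{1/q}.\tag{4}$$

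Both lemmas are proved in the Appendix. The point of (4) is that, on a rare event, a sum of order $p^J$ terms costs only a factor $p^{J/q}$.

### 6.2 Proof of Theorem 2 (compression)

We linearize on typical blocks and use the worst-case bound on the others. The idea that stability follows when isolated defects die out is familiar from Toom's work on noisy automata [14].

**Lemma 9 (Contraction).** *Let $\sqrt{\chi/p}<\theta<1$. There are $q,J$ and $\sigma_*>0$ such that every texture satisfies*

$$\sigma_{\ell,q}\le\sigma_*\quad\Longrightarrow\quad\sigma_{\ell+J,q}\le\tfrac23\theta^J\sigma_{\ell,q}+C_J\beta_\ell^{1/q}.$$

*Proof.* Apply Lemma 7 with $z=z_\ell$ and $e=e_\ell$. Write $\sigma=\sigma_{\ell,q}$ and $V=|\Psi(z)-\Psi(e)|$. Part (a) gives

$$V\le(\chi/p)^{J/2}\sum_\Lambda|\delta(y)|.\tag{5}$$

Part (b) gives $\eta_J>0$ such that, whenever $M\le\eta_J$,

$$V\le\chi^{J/2}\Big(\mathbb E_\tau\Big|p^{-J}\sum_{Q_\tau}\delta(y)\Big|^2\Big)^{1/2}+(\chi/p)^{J/2}M.\tag{6}$$

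On $B=\{M>\eta_J\}$, combine (5) with (4). Markov's inequality gives $\pi^{1/q}\le\sigma/\eta_J$.

Off $B$, combine (6) with (3) and Minkowski's inequality in $\tau$. Here $\|M\|_q\le|\Lambda|^{1/q}\sigma$ and $|\mathbb E\delta(y)|=1-|\mu_\ell|\le\sigma^2$.

Adding the two contributions,

$$\sigma_{\ell+J,q}\le3\|V\|_q\le\Big(Cp^{J/q}(\chi/p)^{J/2}+C_J\sigma\Big)\sigma+C_J\beta_\ell^{1/q}.$$

Choose $q$ with $p^{1/q}\sqrt{\chi/p}<\theta$. Then choose $J$ so that the first coefficient is at most $\theta^J/3$. Finally, choose $\sigma_*$ with $C_J\sigma_*\le\theta^J/3$. ∎

There is $\ell_0$, depending on the mixing rate, such that $C_J\beta_\ell^{1/q}\le\sigma_*\theta^{\ell+J}/3$ for all $\ell\ge\ell_0$. Suppose that

$$\sigma_{\ell_1,q}\le\sigma_*\quad\text{for some }\ell_1\ge\ell_0.\tag{7}$$

Induction gives $\sigma_{\ell_1+iJ,q}\le\sigma_*\theta^{iJ}$. By (2), $\sigma_{L,q}=O(\theta^L)$ at all levels. Features are bounded, so every collapsing texture satisfies (7). Since $\theta$ was arbitrary, the stated rate follows.

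**(a)** Apply Lemma 7(a) to the first $\ell_0$ stages, with $e$ in the support of $X(0)$. This gives $\sigma_{\ell_0,q}\le3\chi^{\ell_0/2}\varepsilon$, which implies (7) for small $\varepsilon$.

**(b)** Suppose that all inner products between features, over all sites and images, are at least $\rho\ge0$. Patches and pooling preserve this bound, and an activation replaces it by $\kappa(\rho)$. Therefore

$$\inf_{X,X'}\langle Z_\ell(X),Z_\ell(X')\rangle\ge\kappa^{\circ m\ell}(0)\longrightarrow c_*.\tag{8}$$

Every texture thus has $\limsup_\ell\sigma_{\ell,q}\le3\sqrt{2(1-c_*)}$.

We may assume that $F_0$ has Gaussian mean zero and variance one. Its kernel $\kappa_0$ then has $\kappa_0'(1)>1$. The shifted activation has kernel

$$\kappa_b=\frac{b^2+\kappa_0}{b^2+1}.$$

Let $b$ increase to $b_c=(\kappa_0'(1)-1)^{1/2}$. Then $\chi$ decreases to $1$. Also $c_*\to1$, since $1$ is the only fixed point of $\kappa_{b_c}$ in $[0,1]$.

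The derivatives $\kappa_b'$ share a modulus of continuity. Hence the proof of Lemma 9, with $\chi$ bounded by $(1+p)/2$, provides the same $q,J,\sigma_*$ for all $b$ near $b_c$. For $b<b_c$ close enough to $b_c$, we have $3\sqrt{2(1-c_*)}<\sigma_*$, and (7) holds for every texture. Unshifted ReLU has positive mean and $\chi_F=1$, so it corresponds to $b=b_c$.

**(c)** At any point of the network, let $\mu$ be the mean feature. Put $\alpha=|\mu|^2$ and $u=(1-\alpha)/\alpha$. Thus $\alpha$ is the expected inner product of two independent features.

Patches preserve $\alpha$. On $[0,1]$ we have

$$\kappa(\rho)\ge(a_0+a_1)\rho,\qquad1-\kappa(\rho)\le\chi_F(1-\rho).$$

So an activation multiplies $\alpha$ by at least $a_0+a_1$, and $u$ by at most $\chi_F/(a_0+a_1)$.

Now consider pooling. Let $S$ be the average of the features $w_1,\dots,w_p$ in a window, and put $\mu^+=\mathbb E[S/|S|]$. The fraction of triples of sites in the window that are not pairwise far is at most $\nu:=3(4r+3)^D/p<1$. Consequently,

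$$H:=\mathbb E\big[\langle\mu,S\rangle|S|^2\big]=p^{-3}\sum_{i,j,l}\mathbb E\big[\langle\mu,w_i\rangle\langle w_j,w_l\rangle\big]\le\nu\alpha+(1-\nu)\alpha^2+C\beta_\ell .$$

The variable $\langle\mu,S\rangle/\alpha$ is a probability density. Jensen's inequality for $t\mapsto t^{-1/2}$ under this density gives $\langle\mu,\mu^+\rangle\ge\alpha^{3/2}H^{-1/2}$. By Cauchy–Schwarz, $\alpha^+\ge\alpha^2/H$, and so

$$u^+\le\nu u+C\beta_\ell/\alpha^2 .$$

Since $H\le\alpha$, pooling does not decrease $\alpha$. Initially $\alpha>0$, so $\alpha$ decays at most exponentially and $\beta_\ell/\alpha^2\to0$. Over a full stage,

$$u_{\ell+1}\le\frac{\nu\chi}{(a_0+a_1)^m}\,u_\ell+o(1).$$

The coefficient is below one by hypothesis. Hence $u_\ell\to0$, which is collapse. ∎

### 6.3 Proof of Theorem 3 (separation)

We find a linear functional that distinguishes the two textures with a signal comparable to its noise. We then carry it through the network, where its norm shrinks faster than its signal.

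**Lemma 10.** *For compact $\mathcal K\subset\mathbb S_+$, the functions $z\mapsto\langle v,\psi(z)\rangle$ are dense in $C(\mathcal K)$. Consequently, $\psi$ is injective on $\mathbb S_+$, and $N(\sum_{i=1}^p\psi(z_i))$ determines the multiset $\{z_1,\dots,z_p\}$.*

The proof, in the Appendix, adapts the usual argument for universal kernels [4]. The lemma implies that $Z_{\ell+1}$ determines the multiset of patches

$$\big\{(z_\ell(u+t))_{t\in[r+1]^D}:\ u\in[s]^D\big\}.\tag{9}$$

Each feature is a continuous function of finitely many pixels. Hence the set $\mathcal K_\ell$ of possible values of $Z_\ell$ is compact. We use the following elementary fact: if one continuous function on a compact space determines another, it does so continuously.

**Step 1: tie-free textures.** Let $k\ge2$, so that $r\ge1$. Suppose that the fields $z_\ell$ and $\tilde z_\ell$ each have distinct values at distinct sites, and that $z_{\ell+1}(x)=\tilde z_{\ell+1}(\tilde x)$. By (9), a permutation $\iota$ of $[s]^D$ matches their patches.

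Let $u$ and $u+t$ lie in $[s]^D$, where $t$ is a coordinate vector. Then

$$\tilde z_\ell(s\tilde x+\iota(u)+t)=z_\ell(sx+u+t)=\tilde z_\ell(s\tilde x+\iota(u+t)).$$

It follows that $\iota(u+t)=\iota(u)+t$, so $\iota$ is the identity. Thus a pooled feature determines its window in order. Taking $\tilde z=z$ shows that $z_{\ell+1}$ again has distinct values.

By induction, $Z_\ell$ determines the pixels in $[s^\ell]^D$ among images without ties. The decoding map is Borel, since the finite pixel blocks without ties form a $\sigma$-compact set. By stationarity, equivalent tie-free textures have the same finite-dimensional laws.

**Step 2: an initial functional.** Let $P,P'$ be inequivalent and collapsing, with primes marking quantities under $P'$. Suppose, for a contradiction, that $|e_\ell-e'_\ell|\to0$.

At some level, a continuous function $f_\ell:\mathcal K_\ell\to[-1,1]$ has a gap $\mathbb E'f_\ell-\mathbb Ef_\ell=h>0$. By (9), the average of $f_\ell$ over a window is a continuous function $f_{\ell+1}$ of $Z_{\ell+1}$. It has the same gap by stationarity. Hence such a function exists at every later level, with the same $h$.

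Let $w(u)$ be the features of stage $\ell+1$ just before pooling. Lemma 10, applied to the last activation, gives $v$ such that

$$|\langle v,w(u)\rangle-f_\ell(z_\ell(u))|\le h/8\quad\text{for all images}.$$

Now $\langle v,Z_{\ell+1}\rangle$ is the average of the $\langle v,w(u)\rangle$, multiplied by a factor in $[1,\sqrt p]$. By collapse, this factor tends to $1$ in probability under both textures. For large $\ell$, the functional is therefore bounded by $2\sqrt p$ on $\mathcal K_{\ell+1}$ and has gap at least $h/2$.

To *recenter* a functional $\varphi=\langle v,\cdot\rangle$ at level $\ell$, replace $v$ by $v-\langle v,e_\ell\rangle e_\ell$. This makes its $P$-mean zero and does not increase $|v|$. Since $\langle v,e_\ell\rangle=\mathbb E\varphi/|\mu_\ell|$, it changes the values of $\varphi$ by at most $2|\mathbb E\varphi|$ at late levels. It changes the gap by at most $2|\mathbb E\varphi|\,|\mu_\ell-\mu_\ell'|$, and $|\mu_\ell-\mu'_\ell|\to0$.

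Put $A=18\sqrt p/h$, so that $A>2$. At every sufficiently late level we have obtained $v\perp e_\ell$ such that $\varphi=\langle v,\cdot\rangle$ satisfies

$$\mathbb E\varphi=0,\qquad\Delta:=\mathbb E'\varphi>0,\qquad\max(\|\varphi\|_4,\|\varphi\|_4')\le A\Delta .\tag{10}$$

Moreover, $\Delta\ge h/3$ and $\sup_{\mathcal K_\ell}|\varphi|\le6\sqrt p$.

**Step 3: transport.** Suppose that (10) holds at level $\ell$. Apply Lemma 7(c) with $e=e_\ell$, and put $\hat\varphi=\langle\hat v,Z_{\ell+J}\rangle$. Under either texture, with expectation $\mathbb E_*$,

$$\hat\varphi-\mathbb E_*\varphi=\sum_y\omega_y\big(\varphi(z_\ell(y))-\mathbb E_*\varphi\big)+\sum_y\omega_y(\lambda_y-1)\varphi(z_\ell(y)).$$

Choose $\eta_J$ so that $|\lambda_y-1|\le p^{-J/4}$ when $M\le\eta_J$. In all cases, $\omega_y|\lambda_y-1|\le p^{-J/2}$.

Take $q=4$. Apply (3) to the first sum, and (4) to the second sum on the event $M>\eta_J$. Under either texture,

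$$\|\hat\varphi-\mathbb E_*\varphi\|_4\le\big(Cp^{-J/4}+C_J\pi_\ell^{1/4}\big)A\Delta+C_J\beta_\ell^{1/4}\sup_{\mathcal K_\ell}|\varphi|.\tag{11}$$

Here $\pi_\ell=\mathbb P_*(|Z_\ell-e_\ell|>\eta_J)$. It tends to zero under both textures, because both collapse and $|e_\ell-e_\ell'|\to0$.

Suppose that the right side of (11) is at most $\Delta/12$. Recentering then changes $\hat\varphi$ by at most $\Delta/6$. The resulting functional $\varphi^+$ satisfies

$$\|\varphi^+\|_4\le\Delta/4,\qquad\|\varphi^+-\Delta\|_4'\le\Delta/4 .$$

So (10) holds at level $\ell+J$, with

$$\Delta^+\ge\Delta/2,\qquad\sup|\varphi^+|\le3p^{J/2}\sup|\varphi|,\qquad|v^+|\le\chi^{-J/2}|v|.$$

Now fix $J$ with $CAp^{-J/4}\le1/24$ and $\chi^{J/2}\ge4$, and start from Step 2 at a level $\ell_1$. After $i$ successful iterations, $\sup|\varphi|/\Delta\le A(6p^{J/2})^i$. Since $\pi_\ell\to0$ and $\beta_\ell$ decays faster than every exponential, a large enough $\ell_1$ makes the right side of (11) at most $\Delta/12$ at every iteration.

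The ratio $\Delta/|v|$ then at least doubles at each iteration. This is impossible, because $\Delta=\langle v,\mu'_\ell\rangle\le|v|$.

**Step 4: the limit.** We have shown that $\rho_\ell=\langle e_\ell,e'_\ell\rangle\in[0,1]$ does not tend to $1$. So there is $b\in(c_*,1)$ with $\rho_\ell\le b$ infinitely often. By (2),

$$\rho_{\ell+1}=\kappa^{\circ m}(\rho_\ell)+o(1).$$

Since $\kappa^{\circ m}(b)<b$, the sequence eventually stays in $[0,b]$. The iterates of $\kappa$ converge uniformly to $c_*$ on this interval, and hence $\rho_\ell\to c_*$. ∎

### 6.4 Proof of Theorem 4

By Theorem 2, $\sum_L\sigma_{L,2}^2<\infty$ for each texture. Thus $|Z_L-e_L|\to0$ almost surely, and Theorem 3 gives (i).

By (i), $\Pi G_L\Pi\to(1-c_*)\Pi$. The rescaled covariance therefore tends to $\Pi$. The isotropic Gaussian maximizes entropy at a given total variance, which gives (ii).

For (iii), let $H\in\mathbb R^L$ be the noiseless readouts of $Z_L(X)$, and let $H_y$ be those of the center of $P_y$. Comparing $\mathcal N(H,I)$ with $\mathcal N(H_Y,I)$ in relative entropy gives

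$$I(X;T_L\mid Y)\le\tfrac12\mathbb E|H-H_Y|^2\le\tfrac L2\max_y\sigma_{L,2}(P_y)^2\longrightarrow0 .$$

For $y\ne y'$, Theorem 3 gives $|H_y-H_{y'}|^2/L\to2(1-c_*)$ in probability. Choosing the $H_y$ nearest to $T_L$ therefore recovers $Y$ with probability tending to one. By Fano's inequality, $I(T_L;Y)\to\ln K$.

Every encoder $T$ of $X$ satisfies $I(X;T)=I(T;Y)+I(X;T\mid Y)$. This identity gives the stated limit. It also shows that the objective is always at least $(1-\gamma)I(T;Y)\ge(1-\gamma)\ln K$. ∎

### 6.5 Proof of Theorem 5 (sharpness)

If $\chi\le1$, then $c_*=1$, and (8) proves the claim.

Let $\chi>p$. Choose $J$ such that $n:=\lfloor\chi^{J/2}/2\rfloor>p^{J/2}$. Let $\Phi(u)$ be the distance between $\Psi(e)$ and $\Psi(e')$ when $|e-e'|=u$. This function is increasing, and $\Phi(u)/u\to\chi^{J/2}$ as $u\to0$. We can therefore choose $0<\varepsilon<\sqrt{2-2c_*}$ and then $0<\eta\le1$ such that

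$$\Phi(\varepsilon/n)\ge\tfrac32\varepsilon,\qquad4\chi^{J/2}\eta\le\tfrac12\varepsilon .$$

Generate each pixel by tossing a coin of bias $t$ and then sampling from $\nu_0$ or $\nu_1$. The mean $\mu_\ell(t)$ is a polynomial in $t$, so the sets

$$E_j=\{t\in(0,1):\ \sigma_{\ell,2}(t)\le\eta\text{ for all }\ell\ge j\}$$

are closed in $(0,1)$. They cover the set $\mathcal C$ of collapsing parameters.

Suppose that $\mathcal C$ is not meagre. Then some $\mathcal C\cap E_j$ is dense in an interval. Hence there are $t_0<t_1$ in $\mathcal C$ with $[t_0,t_1]\subset E_j$.

Call a subinterval of $[t_0,t_1]$ *long at level $\ell$* if the centers at its endpoints are at least $\varepsilon$ apart. The textures $P_{t_0}$ and $P_{t_1}$ have different pixel laws. By Theorem 3, the whole interval is long at some level $\ell_1\ge j$.

Consider an interval that is long at a level $\ell\ge j$. For $i=1,\dots,n$, mark the first parameter whose center is at distance $i\varepsilon/n$ from the center at the left endpoint. This gives $n$ non-overlapping subintervals whose endpoint centers are at least $\varepsilon/n$ apart. By (2), at level $\ell+J$ these distances are at least

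$$\Phi(\varepsilon/n)-4\chi^{J/2}\eta\ge\varepsilon.$$

So all $n$ subintervals are long at level $\ell+J$. By induction, the curve $t\mapsto e_{\ell_1+iJ}(t)$ has length at least $\varepsilon n^i$ on $[t_0,t_1]$.

On the other hand, $Z_\ell$ depends on at most $Cp^\ell$ coins. The derivative of $\mu_\ell(t)$ is the expectation of $Z_\ell$ times their score. Since $|\mu_\ell|\ge1/2$ on $E_j$ for $\ell\ge j$, Cauchy–Schwarz gives

$$\Big|\frac{de_\ell}{dt}\Big|\le2\Big|\frac{d\mu_\ell}{dt}\Big|\le2\Big(\frac{Cp^\ell}{t(1-t)}\Big)^{1/2}.$$

The length is therefore $O(p^{iJ/2})$. This contradicts $n>p^{J/2}$. ∎

### 6.6 Proof of Theorem 6 (finite width)

We compare with infinite width for a bounded number of stages, and then prove stability directly at width $d$. The following lemma is proved in the Appendix.

**Lemma 11 (One random layer).** *Under the moment condition of Theorem 6, uniformly over distinct unit vectors $z,e$ of any dimension,*

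$$\frac{|\psi_W(z)-\psi_W(e)|^2-|\psi(z)-\psi(e)|^2}{|z-e|^2}\longrightarrow0$$

*in every $L^q$ as $d\to\infty$. For each $\eta>0$, the probability that its absolute value exceeds $\eta$ is exponentially small in $d$, again uniformly.*

**Contraction.** Fix $\tilde\chi\in(2\chi,p)$. At finite width, features can have negative inner products. However, arbitrary unit vectors satisfy

$$\Big|N\Big(\sum_uz_u\Big)-e\Big|^2\le\frac2p\sum_u|z_u-e|^2 .$$

Indeed, if $\langle e,\sum_u z_u\rangle>0$, this holds without the factor $2$, as in Lemma 7(a). Otherwise the right side is at least $4$.

Also, $|\psi(z)-\psi(e)|^2\le\chi_F|z-e|^2$ for all unit vectors. Apply Lemma 11 and Minkowski's inequality layer by layer. For each fixed $q$ and all large $d$, we obtain

$$\|\Psi_W(z)-\Psi_W(e)\|_{L^q(W)}^2\le\tilde\chi^J\sum_y\omega_y|\delta(y)|^2.\tag{12}$$

The proof of Lemma 7(b) uses only that an activation multiplies small squared distances by $\chi_F+o(1)$. By Lemma 11, that proof applies at finite width: the error divided by $M^2$ tends to zero in probability as $(M,1/d)\to0$, uniformly over fields. Inequality (12) at a higher moment upgrades this to convergence in $L^{q/2}$.

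Thus (5) and (6) hold for the $L^q(W)$ norm of $V$, with $\tilde\chi$ in place of $\chi$, once $d$ is large. Conditionally on the earlier weights, $z_\ell$ is stationary and satisfies Lemma 8. The proof of Lemma 9 now gives $\theta<1$ and $q,J,\sigma_*$, independent of $d$, such that on the event $\sigma_{\ell,q}\le\sigma_*$,

$$\mathbb E\big[\sigma_{\ell+J,q}^q\mid\text{first $\ell$ stages}\big]^{1/q}\le\tfrac23\theta^J\sigma_{\ell,q}+C_J\beta_\ell^{1/q}.\tag{13}$$

**Entering the stable region.** Fix a small $\varepsilon>0$. Choose $\ell_1$ so that, at infinite width, all spreads $\sigma_{\ell_1,q}$ are below $\varepsilon/6$ and all inner products between distinct centers are within $\eta/2$ of $c_*$. Require also that $C_J\beta_\ell^{1/q}\le\varepsilon\theta^{\ell+J}/3$ for $\ell\ge\ell_1$.

Let $\tilde Z$ represent an independent image from the same texture. Then $\sigma_{\ell_1,q}\le3\|Z_{\ell_1}-\tilde Z_{\ell_1}\|_q$. Convergence at fixed depth and bounded convergence now show the following. With probability tending to one as $d\to\infty$, the finite-width spreads at level $\ell_1$ are at most $\varepsilon$, and the inner products between distinct centers are within $\eta$ of $c_*$.

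**Staying collapsed.** For one texture, let $\mathcal E_i$ be the event that $\sigma_{\ell_1,q}\le\varepsilon$ and $\sigma_{\ell_1+jJ,q}\le\sigma_*$ for all $j<i$. Induction with (13) gives

$$\|1_{\mathcal E_i}\,\sigma_{\ell_1+iJ,q}\|_{L^q(W)}\le\varepsilon\theta^{iJ}.$$

Let $\hat e_\ell$ be the image of the constant field $e_\ell$ under stage $\ell+1$. Put $\zeta_\ell=\|Z_{\ell+1}-\hat e_\ell\|_q$, with the norm taken over the image. By (1),

$$\sigma_{\ell+1,q}\le3\zeta_\ell,\qquad|e_{\ell+1}-\hat e_\ell|\le2\zeta_\ell .$$

For $\ell_1+iJ\le\ell<\ell_1+(i+1)J$, repeated use of (12) for one stage gives

$$\|1_{\mathcal E_i}\zeta_\ell\|_{L^q(W)}\le C_J\varepsilon\theta^{\ell-\ell_1}.$$

By Markov's inequality and a union bound, outside an event of probability $O(\varepsilon^{q/2})$, all these variables satisfy $1_{\mathcal E_i}\zeta_\ell\le\sqrt\varepsilon\,\theta^{(\ell-\ell_1)/2}$. If $3\sqrt\varepsilon\le\sigma_*$ and $\mathcal E_0$ holds, every $\mathcal E_i$ then holds by induction. For small $\varepsilon$, this proves the first claim with $L_0=\ell_1+1$ and $\vartheta=\sqrt\theta$.

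**Staying separated.** We may assume that $\eta$ is so small that $\kappa$ is a strict contraction on $[c_*-\eta,c_*+\eta]$. The centers at level $\ell$ are independent of the next weights. Apply Lemma 11 to the $m$ layers of each stage, and take a union bound over $\ell\le\exp(cd)$ for a small $c>0$. With probability tending to one, all these levels satisfy

$$\big|\langle\hat e_\ell,\hat e_\ell'\rangle-\kappa^{\circ m}(\langle e_\ell,e'_\ell\rangle)\big|\le\varepsilon .$$

Replacing $\hat e_\ell,\hat e'_\ell$ by $e_{\ell+1},e'_{\ell+1}$ adds an error of at most $4\sqrt\varepsilon$. For small $\varepsilon$, the contraction absorbs both errors. The inner product therefore stays within $\eta$ of $c_*$. ∎

## 7 Discussion

With pooling at every stage, the single edge of chaos $\chi=1$ opens into the interval $1<\chi<p$. Inside it, averaging removes sampling fluctuations faster than the layers amplify them. A difference between laws survives averaging, so the layers amplify it until the classes are equidistant. For textures, this answers the question in [7] about the inductive bias of convolution and pooling.

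Several cases remain open. We have not treated $\chi=p$. For high-contrast inputs, we prove collapse only under conditions (b) and (c) of Theorem 2. At finite width we require $\chi<p/2$, where the factor two comes from pooling vectors with negative inner products. The depth needed to separate two given laws is also not quantified.

Batch normalization couples the classes through the batch statistics, and our proofs do not cover it. Natural images are outside our model as well, since they have long-range correlations. If correlations decay as $|x|^{-a}$ with $a<D$, pooling should reduce variance by $s^a$ rather than $s^D$. We conjecture that the upper threshold then moves to $\chi=s^a$.

## Appendix

### A Proof of Lemma 7

Propagate the constant field $e$ alongside $z$, and keep the names $e,z,\delta$ at intermediate steps. Trace a path backwards from the output by choosing a uniform offset at each patch and each pooling. The patch offsets add up to $\tau$. The pooling offsets add up to an independent uniform point of $[s^J]^D$. The endpoint of the path therefore has law $\omega$.

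**(a)** A patch averages $|\delta|^2$ over its offsets. An activation multiplies $|\delta|^2$ by at most $\chi_F$. For pooling, let $S$ be the average over the window. Since $\langle e,S\rangle\ge0$ and $|S|\le1$,

$$|N(S)-e|^2\le2-2\langle e,S\rangle=\frac1p\sum_u|\delta(u)|^2 .$$

Composing these bounds proves (a). It also shows that all relevant intermediate differences are $O(M)$.

**(b)** Put $\Gamma(x,y)=\langle\delta(x),\delta(y)\rangle$. A patch averages $\Gamma(x+t,y+t)$ over $t$.

An activation multiplies every squared distance among $e$ and the $z(x)$ by $\chi_F+o(1)$. By polarization, it replaces $\Gamma$ by $\chi_F\Gamma+o(M^2)$.

For pooling, $|S|^2=1-\frac1{2p^2}\sum_{u,u'}|z(u)-z(u')|^2=1-O(M^2)$. So pooling averages $\Gamma(sx+u,sy+u')$ over independent $u,u'$, with error $O(M^3)$.

The two arguments of $\Gamma$ thus share their patch offsets and have independent pooling offsets. This gives (b).

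**(c)** At a patch, replace $v$ by $k^{-D/2}(v,\dots,v)$. This preserves its norm and averages $\langle v,z\rangle$ over the offsets.

At an activation, replace $v$ by

$$v'=\frac1{\chi_F}\bigoplus_{j}\sqrt{a_j}\sum_{i=1}^je^{\otimes(i-1)}\otimes v\otimes e^{\otimes(j-i)} .$$

Since $v\perp e$, we have

$$|v'|^2=\frac{|v|^2}{\chi_F},\qquad\langle v',\psi(z)\rangle=\frac{\kappa'(\langle e,z\rangle)}{\chi_F}\langle v,z\rangle .$$

The factor in the last expression lies in $[0,1]$.

At a pooling, leave $v$ unchanged. The functional is averaged and multiplied by $1/|S|\in[1,\sqrt p]$.

Each step preserves $v\perp e$, and each factor tends to $1$ as $M\to0$. Take $\lambda_y$ to be the mean product of the factors along the path, conditioned on its endpoint being $y$. ∎

### B Proof of Lemma 8

We use the Marcinkiewicz–Zygmund inequality in Hilbert space: independent centered variables satisfy

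$$\Big\|\sum_i\xi_i\Big\|_q\le C_q\Big(\sum_i\|\xi_i\|_q^2\Big)^{1/2},\qquad q\ge2 .$$

It follows from symmetrization and the Kahane–Khintchine inequality [9].

Split $Q_\tau$ into its $R^D$ residue classes modulo $R$. The sites in each class are pairwise far. Replacing their variables by independent copies changes the $q$-th moment of the centered sum by at most $C_J\|f\|_\infty^q\beta_\ell$. Applying the inequality to each class and summing gives (3).

At most $(2R)^D$ sites fail to be far from a given site. Hence

$$1_B\sum_\Lambda|\xi(y)|\le(2R)^D\max_\Lambda|\xi|+\sum_{x,y\in\Lambda\text{ far}}1_{\{z_\ell(x)\in U\}}|\xi(y)| .$$

The maximum has $L^q$ norm at most $|\Lambda|^{1/q}\|\xi(0)\|_q$. Each term of the last sum has $q$-th moment at most $\pi\|\xi(0)\|_q^q+C\|f\|_\infty^q\beta_\ell$. This gives (4). ∎

### C Proof of Lemma 10

Choose a parity shared by infinitely many $j$ with $a_j>0$. The compact sets $\mathcal K$ and $-\mathcal K$ are disjoint, so any $f\in C(\mathcal K)$ extends to their union with that parity. By the Stone–Weierstrass theorem and symmetrization, $f$ is a uniform limit of polynomials of that parity in finitely many coordinates.

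Fix such a polynomial, and choose $j$ of the same parity, above its degree, with $a_j>0$. Multiply each monomial by the power of $\sum_{i\le n}z_i^2$ that brings its degree to $j$. By Dini's theorem, this sum tends to $1$ uniformly on $\mathcal K$ as $n\to\infty$. The resulting homogeneous polynomials are linear functionals of $z^{\otimes j}$, and hence of $\psi(z)$. This proves density.

For finite $\mathcal K$, density means that distinct points have linearly independent images under $\psi$. A normalized sum therefore determines the points and their multiplicities up to a common factor. The total multiplicity $p$ fixes this factor. ∎

### D Proof of Lemma 11

Put $t=|z-e|$, $f=F(We)/\sqrt d$, $f'=F(Wz)/\sqrt d$, and $h=(f'-f)/t$. Since $F$ is Lipschitz, the quantities $|f|^2$, $\langle f,h\rangle$, and $|h|^2$ are averages of i.i.d. uniformly sub-exponential variables. By Bernstein's inequality, they concentrate around their means with exponentially small failure probability.

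The moment condition implies that $f,f'\ne0$ almost surely. Then

$$\frac{|N(f')-N(f)|^2}{t^2}=\frac1{|f||f'|}\left(|h|^2-\Big(\frac{2\langle f,h\rangle+t|h|^2}{|f|+|f'|}\Big)^2\right).$$

The right side is a function of the three averages. Near their means it is continuous, uniformly in $z$ and $e$. At the means we have $|f|=|f'|=1$, and its value is $\mathbb E|h|^2=|\psi(z)-\psi(e)|^2/t^2$. This proves the probability bound.

The same expression is at most $|h|^2/(|f||f'|)$. For $n>0$ and $d\ge n/a$, the AM–GM and Jensen inequalities give

$$\mathbb E|f|^{-n}\le\big(\mathbb E|F(g)|^{-n/d}\big)^d\le\big(\mathbb E|F(g)|^{-a}\big)^{n/a},$$

and likewise for $f'$. Every fixed moment of the expression is therefore bounded for large $d$. Convergence in $L^q$ follows. ∎
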